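# Federated Learning with Disjoint Submodels: Tight Limits on Training Latency Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Submodel partitioning shortens each round of hierarchical federated learning, because each of the $N$ cells trains only its own part of the model. However, it has not been known how many additional rounds this costs. In this paper, we answer the question up to constant factors for strongly convex quadratic losses in high dimension. Let $\kappa$ be the condition number and $\epsilon$ the target accuracy. Even when all cells hold identical data, equal-sized disjoint submodels require $\Omega(N\sqrt\kappa\log(1/\epsilon))$ rounds, which cancels the $N$-fold saving per round. With heterogeneous Hessians, the requirement rises to $\Omega(N^{7/4}\sqrt\kappa\log(1/\epsilon))$, so partitioning is slower than full-model training by a factor of order $N^{3/4}$. The underlying latency bound covers arbitrary randomized algorithms, adaptive masks of unequal sizes, and any fixed number of free local steps. We then construct an algorithm that attains the bound at every level of heterogeneity.

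## I. Introduction

Federated learning (FL) trains a shared model on data that remain with their owners [2]. Hierarchical FL (HFL) groups the clients into cells, each served by an edge server that reports to the cloud [3]. In its standard form, every client stores, updates and uploads the entire model.

To reduce this load, Fang, Han and Brinton [1] proposed hierarchical independent submodel training (HIST). In each global round, the cloud divides the parameters into disjoint submodels and assigns one to each cell. With $N$ equal submodels, a round becomes $N$ times shorter. They also optimize the submodel sizes to minimize the duration of a round.

Training latency, however, also depends on the number of rounds. The guarantee in [1] has a non-vanishing error term, so it does not give the time needed to reach a prescribed accuracy. One might hope that better masks, better aggregation or more local work would remove this term while preserving the speedup. We show that this is impossible in the worst case, and we determine what can be achieved instead.

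### A. Main Contributions

- We prove a latency lower bound for all methods that train disjoint submodels (Section III). Neither local steps nor optimized mask sizes overcome it.
- We extend the bound to cells of unequal speed (Section III). Up to logarithmic factors, the latency is at least the *sum* of the cells' full-model round times.
- We give a matching algorithm that uses equal masks and one gradient per cell per round (Section IV). For small $\epsilon$, the two bounds agree up to a constant factor in all problem parameters.

### B. Related Works

**Independent submodel training:** This approach was introduced in [4]. Shulgin and Richtárik [5] analyzed it on quadratics and identified an irreducible bias. Residual errors also appear in [1] and [6]. These works study specific update rules. To our knowledge, the optimal number of rounds over all update rules has not been determined before.

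**Lower bounds for quadratics:** Deterministic methods need $\Omega(\sqrt\kappa\log(1/\epsilon))$ matrix–vector products [7]. Following [8], Dereziński, Epperly and Meyer [9, Thm. 1.3] proved this for randomized methods; see also [10]. These results count unrestricted products and do not capture the cost of masking.

**Heterogeneous Hessians:** For Hessian dissimilarity $\delta$ and strong convexity $\mu$, Arjevani and Shamir [11] proved an $\Omega(\sqrt{\delta/\mu}\log(1/\epsilon))$ round bound for a structured class of methods. With client sampling, the factor $N^{3/4}\sqrt{\delta/\mu}$ appears in the upper bounds of [12], [13] and the lower bound of [13]. All of these works exchange full models.

**Techniques:** Conditioning a Gaussian matrix on adaptive queries comes from approximate message passing [14], [15], and underlies the lower bounds in [16], [17]. Our new ingredients are a row-by-row description of what masked queries reveal and an anti-concentration inequality for adaptive masks. Our algorithm combines a disjoint schedule with permutation compression [18], variance reduction [19], proximal regularization [20], and acceleration under multiplicative noise [21].

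## II. Training with Disjoint Submodels

### A. System Model and Formulation

There are $N\ge2$ cells. The cell losses and the global loss on $\mathbb R^d$ are
$$f_j(x)=\tfrac12x^\top A_jx-b_j^\top x,\qquad f=\frac1N\sum_{j=1}^Nf_j,$$
where each $A_j$ is symmetric. Write $A=\frac1N\sum_jA_j$, and let $x^*$ minimize $f$. An output $\hat x$ is an *$\epsilon$-solution* if
$$\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon\|\nabla f(0)\|^2.$$

### B. Partitioned Methods

Fix $\rho\in[1/2,1)$. A *partitioned method* runs for at most $T$ global rounds. Round $t$ proceeds as follows.

**Cloud server:** It selects pairwise disjoint masks $S_1^t,\dots,S_N^t\subseteq\{1,\dots,d\}$, each of size at most $\rho d$.

**Cells:** Cell $j$ answers at most $Q$ queries. A query is any vector $z$ supported on $S_j^t$. The reply is the restriction of $\nabla f_j(z)$ to $S_j^t$.

Masks, queries and the dense output $\hat x$ may be arbitrary measurable functions of a random seed and of all earlier replies from all cells.

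If the clients of cell $j$ all hold $f_j$ and use exact gradients, HIST with $E$ edge rounds and $H$ local steps is such a method, with $Q=EH$. So are its variants with rescaling, momentum, control variates or importance-based masks.

### C. Training Latency

In the model of [1, Sec. IV], a round lasts $\max_jc_j|S_j^t|/d$, where $c_j$ is the time cell $j$ needs for a full model. Unless stated otherwise, we take $c_j=1$ regardless of $Q$, so additional local work is free. The total latency is
$$\tau=\sum_{t=1}^T\max_j\frac{|S_j^t|}{d}.\tag{1}$$
A round of full-model HFL costs $1$, and a round with equal masks costs $1/N$.

## III. Latency Lower Bound

### A. Assumptions

**Assumption 1.** $\|A_j\|\le L$ for all $j$, and $A\succeq\mu I$ with $\mu>0$ and $\kappa=L/\mu\ge6$.

**Assumption 2.** $\|A_j-A\|\le\delta$ for all $j$, where $0\le\delta\le L$.

Define
$$\eta=\frac{\sqrt N\mu}{\delta},\qquad \Gamma=\sqrt\kappa+\frac{N}{\log(1+\sqrt\eta)},\tag{2}$$
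where the second term of $\Gamma$ is zero if $\delta=0$.

### B. Analytical Results

**Theorem 1.** *There is $\epsilon_0=\epsilon_0(\rho,\kappa,\eta)>0$ with the following property. Fix $\epsilon\le\epsilon_0$ and any $T,Q$, and let $d$ be sufficiently large. For every partitioned method whose latency always satisfies*
$$\tau\le\frac{(1-\rho)^3}{1024}\,\Gamma\log\frac1\epsilon,$$
*there is an instance satisfying Assumptions 1–2 on which*
$$\Pr\big(\|\nabla f(\hat x)\|^2\ge4\epsilon\|\nabla f(0)\|^2\big)\ge0.9.$$

**Corollary 1.** *Let the cells have arbitrary costs $c_j>0$, and let $\delta=\mu$. For sufficiently small $\epsilon$, fixed $T,Q$ and sufficiently large $d$, finding an $\epsilon$-solution requires worst-case latency*
$$\Omega\left(\frac{\sum_jc_j}{\log^2N}\log\frac1\epsilon\right).$$
*This holds even when every cell loss is strongly convex.*

Both proofs are in Appendix A. The threshold $\epsilon_0$ is inverse polynomial in $\kappa$ and, when $\delta>0$, in $1+\eta$.

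**Remark 1.** The proof rests on the following observation. A coordinate learns how it interacts with another coordinate only when the two share a mask. During a period of latency $\rho$, it meets at most $\rho d$ coordinates, and its information about the others becomes outdated. We show that adaptive masks cannot confine the recent progress to the coordinates it does meet.

### C. Implications

Theorem 2 below shows that the optimal latency is $\Theta(\Gamma\log(1/\epsilon))$. The table omits the factor $\log(1/\epsilon)$. Its second column is Nesterov's method without partitioning.

| Heterogeneity | Full-model latency | Optimal partitioned latency | Optimal rounds, equal masks |
|---|---|---|---|
| $\delta=0$ | $O(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ | $\Theta(N\sqrt\kappa)$ |
| $\delta=\mu$ | $O(\sqrt\kappa)$ | $\Theta(\sqrt\kappa+N/\log N)$ | $\Theta(N\sqrt\kappa+N^2/\log N)$ |
| $\delta=L$, $\kappa\ge\sqrt N$ | $O(\sqrt\kappa)$ | $\Theta(N^{3/4}\sqrt\kappa)$ | $\Theta(N^{7/4}\sqrt\kappa)$ |

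*The impact of $N$:* The hard instances for the first row have identical cells. They satisfy the assumptions of [1] with zero gradient noise and zero dissimilarity. Hence those assumptions cannot guarantee a speedup over accelerated full-model training that grows with $N$.

*The choices of $E$ and $H$:* The bound does not depend on $Q=EH$. The restriction $\rho<1$ is needed because local work is free: with identical cells, one cell holding the whole model could finish in a single round.

*The effect of mask sizes:* Balancing the sizes can shorten a round to $(\sum_j1/c_j)^{-1}$. Corollary 1 shows that the total latency nevertheless scales with $\sum_jc_j$, up to logarithms. Full-model training pays only $\max_jc_j$ per round.

*Scope:* These are worst-case results and do not contradict the experiments in [1]. We do not quantify the required dimension. Some such requirement is necessary, since $Q\ge d$ lets a method read all the Hessians in $O(N^2)$ rounds. For $\delta>0$, gradient dissimilarity is bounded only on bounded sets. For $\delta>\mu$, the hard cell losses may be non-convex, which [1] permits.

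### D. Comparison with Existing Lower Bounds

A round can be simulated by $NQ$ unrestricted matrix–vector products. The result of [9] therefore yields $\Omega(\sqrt\kappa\log(1/\epsilon)/(NQ))$ rounds. With equal masks, Theorem 1 improves this by a factor of $N^2Q$, already for identical cells.

For $\eta\le1$, the second term of $\Gamma$ has the same order as the factor $N^{3/4}\sqrt{\delta/\mu}$ in [13]. There it counts individual full-model exchanges. Here it measures elapsed time while all $N$ cells work in parallel. In this sense, disjoint masks lose the entire benefit of parallelism.

## IV. A Latency-Optimal Partitioned Algorithm

### A. Algorithm Description

Assume that $2N$ divides $d$. Split the coordinates into $N$ equal blocks indexed by $\mathbb Z_N$, and split each block into two equal halves. The cloud first learns every $b_j$ in $N$ rounds, by rotating the blocks among the cells and querying $z=0$.

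**Sweep:** Given a vector $z$ and a shift $k\in\mathbb Z_N$, let cell $j$ *own* block $j+k$. For each $p\in\mathbb Z_N$, pair cell $j$ with cell $p-j$ for four rounds.

- A cell paired with itself takes its own block as its mask and queries $z$ restricted to that block.
- In a pair of distinct cells, one takes a half of each of their two blocks, and the other takes the remaining halves. The four rounds cover the four choices. Each cell queries $z$ restricted to its half of the partner's block and keeps the reply on its half of its own block.

All masks are disjoint and have size $d/N$. After $4N$ rounds, the cloud removes the known $b_j$ terms and sums the replies. It obtains a vector $\tilde Az$ that equals $A_jz$ on block $j+k$, for every $j$.

For uniformly random $k$,
$$\mathbb E\tilde A=A,\qquad \mathbb E\|\tilde Az-Az\|^2=\frac1N\sum_j\|(A_j-A)z\|^2\le\delta^2\|z\|^2.\tag{3}$$
Averaging over all $N$ shifts gives $Az$ exactly. Thus an exact gradient costs $N$ sweeps.

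**Cloud updates:** The cloud uses the accelerated step
$$y=\frac{x+\alpha z}{1+\alpha},\qquad x^+=y-\gamma g,\qquad z^+=(1-\alpha)z+\alpha y-\frac{\alpha}{\mu'}g,\tag{4}$$
where $g$ is a gradient estimate at $y$. An inner loop runs (4) with random sweeps to apply $(A+\lambda I)^{-1}$ approximately. An outer loop uses this as a preconditioner for exact gradients. The parameters are specified in Lemma 6 and in the proof of Theorem 2.

### B. Convergence Analysis

**Theorem 2.** *Suppose that Assumptions 1–2 hold and $2N$ divides $d$. Let $\epsilon\le1/\kappa$, and also $\epsilon\le1/\eta$ if $\delta>0$. The algorithm finds an $\epsilon$-solution with equal masks and $Q=1$ in $O(N\Gamma\log(1/\epsilon))$ rounds. Its latency is $O(\Gamma\log(1/\epsilon))$, with an absolute constant.*

The proof is in Appendix A.

## V. Conclusion and Future Work

We determined the optimal latency of training high-dimensional quadratics with disjoint submodels. With a common Hessian, partitioning reduces the client model size by a factor of $N$ and matches the latency order of full-model accelerated gradient descent, but cannot improve it. With heterogeneous Hessians, the same reduction costs up to a factor of order $N^{3/4}$ in latency. It remains open to find the optimal latency when $\delta\gg\mu$ and every cell loss must be convex, and to quantify the required dimension.

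## References

[1] W. Fang, D.-J. Han, and C. G. Brinton, "Federated learning over hierarchical wireless networks: Training latency minimization via submodel partitioning," arXiv:2310.17890.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," IEEE ICC, 2020.

[4] B. Yuan et al., "Distributed learning of fully connected neural networks using independent subnet training," Proc. VLDB Endow., 2022.

[5] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484.

[6] "On the convergence and stability of distributed sub-model training," arXiv:2511.06132.

[7] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

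[8] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," COLT, 2020.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[10] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874.

[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[12] A. Khaled and C. Jin, "Faster federated optimization under second-order similarity," ICLR, 2023.

[13] D. Lin, Y. Han, H. Ye, and Z. Zhang, "Stochastic distributed optimization under average second-order similarity: Algorithms and analysis," arXiv:2304.07504.

[14] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," Commun. Math. Phys., 2014.

[15] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," IEEE Trans. Inf. Theory, 2011.

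[16] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," STOC, 2018.

[17] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," COLT, 2020.

[18] R. Szlendak, A. Tyurin, and P. Richtárik, "Permutation compressors for provably faster distributed nonconvex optimization," ICLR, 2022.

[19] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," NeurIPS, 2013.

[20] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," NeurIPS, 2015.

[21] S. Vaswani, F. Bach, and M. Schmidt, "Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron," AISTATS, 2019.

[22] G. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge Univ. Press, 2010.

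## Appendix

### A. Proof of Theorems 1–2 and Corollary 1

**Hard instances.** A GOE matrix is symmetric, with independent centered Gaussian entries on and above the diagonal. Their variances are $2/d$ on the diagonal and $1/d$ elsewhere. Its operator norm tends to $2$ in probability [22, Thm. 2.1.22].

Let $W_1,\dots,W_J$ be independent GOE matrices. Then $W=J^{-1/2}\sum_jW_j$ is also GOE. Fix a unit vector $b$ and a scale $s>0$. Put $\chi=\mu/s$, and define $q\in(0,1)$ by $q+q^{-1}=2+2\chi$. Our instances have
$$b_j=sb,\qquad A=2(s+\mu)I-sW,\qquad x^*=\big((q+q^{-1})I-W\big)^{-1}b.\tag{5}$$
Either $J=1$ and all cells hold $W_1$, or there are $J$ informative cells and cell $j$ holds $W_j$. In both cases, a reply is equivalent to the restriction of $W_jz$ to the mask.

Fix a sequence of methods, one for each $d$, with common budgets $T,Q,\tau$. We stop a method before it would exceed a budget. After padding each round with zero queries, list the queries in order as $(j_i,S_i,z_i)$, $i=1,\dots,K_0$. Here $j_i$ is the index of the queried matrix, and $K_0$ is independent of $d$.

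**Gaussian representation.** Fix $n\ge1$ and put $K=K_0+n+1$. We append $n+1$ virtual queries, defined below.

Let $u_1,\dots,u_K$ be obtained from $z_1,\dots,z_K$ by Gram–Schmidt. When $z_i$ adds no new direction, choose the next orthonormal vector by a fixed measurable rule. Let $\Pi_i$ project onto $\operatorname{span}(u_1,\dots,u_i)$. With independent auxiliary vectors $\zeta_{j,i}\sim\mathcal N(0,I/d)$, set
$$g_{j,i}=(I-\Pi_i)W_ju_i+\tfrac1{\sqrt2}(u_i^\top W_ju_i)u_i+\Pi_{i-1}\zeta_{j,i}.$$
Let $U$ and $G_j$ be the $d\times K$ matrices with columns $u_i$ and $g_{j,i}$, and let $G=J^{-1/2}\sum_jG_j$.

The virtual queries are $z_{K_0+1+k}=w_k$ for $0\le k\le n$, where
$$w_0=b,\qquad w_{k+1}=GU^\top w_k.$$
This is not circular, because $w_{k+1}$ involves only the first $K_0+1+k$ columns. Define
$$\xi=U^\top\sum_{k=0}^nq^{k+1}w_k,\qquad \tilde x=qb+qG\xi.$$

**Potential.** For $0\le i\le K_0$ and a coordinate $a$, let
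$$\mathcal Z^i_{j,a}=\operatorname{span}\{z_l:\ l\le i,\ j_l=j,\ a\in S_l\}.$$
Let $\pi^i_{j,a}$ be the orthogonal projection of $\mathbb R^K$ onto $U^\top\mathcal Z^i_{j,a}$, and let $\Sigma_a^i=I-\frac1J\sum_j\pi^i_{j,a}$. We track
$$v_i(a)=q^2\xi^\top\Sigma^i_a\xi=\frac{q^2}J\sum_j\operatorname{dist}(U\xi,\mathcal Z^i_{j,a})^2,\qquad v_i=\min_av_i(a).\tag{6}$$
Both quantities are nonincreasing in $i$.

**Notation.** The symbols $o_P$ and $O_P$ refer to $d\to\infty$ with everything else fixed. We write $Y\approx Y'$ if
$$\lim_{n\to\infty}\limsup_{d\to\infty}\Pr(\|Y-Y'\|>t)=0\quad\text{for all }t>0,$$
and $Y\gtrsim Y'$ if $(Y'-Y)_+\approx0$. We abbreviate $\frac1d\sum_{a=1}^d$ by $\operatorname{av}_a$.

The argument uses six lemmas, which are proved in Appendix B.

**Lemma 1.** *The vectors $g_{j,i}$ are i.i.d. $\mathcal N(0,I/d)$, independent of the seed, and*
$$W_ju_i=g_{j,i}-\Pi_ig_{j,i}+\sqrt2\langle g_{j,i},u_i\rangle u_i+\sum_{l<i}\langle g_{j,l},u_i\rangle u_l.\tag{7}$$
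*Moreover, $x^*\approx U\xi\approx\tilde x$ and $\|\xi\|^2=\sum_{k=0}^nq^{2k+2}+o_P(1)$.*

**Lemma 2.** *There is a filtration $(\mathcal F_i)_{i\le K_0}$ such that $\mathcal F_i$ determines the seed, the first $i$ queries and their replies. For each $i$,*
$$G=M_i+\Delta_i+o_P(1)$$
*in Frobenius norm, where $M_i$ is $\mathcal F_i$-measurable and $\|M_i\|_F=O_P(1)$. Given $\mathcal F_i$, the rows of $\Delta_i$ are independent, and row $a$ has law $\mathcal N(0,\Sigma_a^i/d)$.*

**Lemma 3.** *Put $\bar x^i=qb+qM_i\xi$.*

*(a) Let $y=Y\beta$, where $Y$ is $\mathcal F_i$-measurable with a fixed number of columns, $\beta$ is any random vector, and $\|Y\|_F,\|\beta\|=O_P(1)$. Then*
$$\|\tilde x-y\|^2=\|\bar x^i-y\|^2+\operatorname{av}_av_i(a)+o_P(1).$$

*(b) Fix $\lambda\in\mathbb R$, and let $\mathcal Y$ be an $\mathcal F_i$-measurable set of $d^{O(1)}$ vectors. Uniformly over $y\in\mathcal Y$,*
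$$\operatorname{av}_a\cos\big(\lambda\sqrt d(\tilde x-y)_a\big)=\operatorname{av}_a\Big[\cos\big(\lambda\sqrt d(\bar x^i-y)_a\big)e^{-\lambda^2v_i(a)/2}\Big]+o_P(1).$$

**Lemma 4.** *Fix $0\le i\le i'\le K_0$ and $\Lambda>0$. Let $C_{j,a}$ be the union of the masks $S_l$ with $i<l\le i'$, $j_l=j$ and $a\in S_l$. Put $\theta=\max_a\frac1{Jd}\sum_j|C_{j,a}|$. Then*
$$(q^{-2}-1)v_{i'}\gtrsim\frac2\Lambda\left(1-\theta-\frac1{\sqrt{1+\Lambda(v_i-v_{i'})}}\right).\tag{8}$$

**Lemma 5.** *Let $\phi$ be a quadratic on a Euclidean space, with Hessian spectrum in $[\mu',L']\subset(0,\infty)$ and minimizer $x^\circ$. Put*
$$\Phi=\phi(x)-\phi(x^\circ)+\tfrac{\mu'}2\|z-x^\circ\|^2.$$
*If $0<\alpha\le1$ and $\mathbb Eg=\nabla\phi(y)$, then step (4) satisfies*
$$\mathbb E\Phi^+\le(1-\alpha)\Phi-\gamma\|\nabla\phi(y)\|^2+\left(\frac{L'\gamma^2}2+\frac{\alpha^2}{2\mu'}\right)\mathbb E\|g\|^2.$$

**Lemma 6.** *Let $\lambda\ge0$, $0<\omega\le1$, $D=A+\lambda I$ and $\|v\|_D^2=v^\top Dv$. There is a random matrix $X$, whose mean is a polynomial in $A$, such that for all $r$,*
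$$\mathbb E\|Xr-D^{-1}r\|_D^2\le\omega\|D^{-1}r\|_D^2.\tag{9}$$
*The number of sweeps needed to compute $Xr$ is*
$$O\left(\left(\sqrt{\frac{L+\lambda}{\mu+\lambda}}+\frac{\delta^2}{\omega(\mu+\lambda)^2}\right)\log\frac4\omega\right).$$

#### 1) Proof of Theorem 1

*Windows.* Cut the rounds greedily into consecutive windows, each of latency at most $\rho J$. This is possible because one round has latency at most $\rho$. Two consecutive windows have total latency above $\rho J\ge J/2$, so there are at most $1+4\tau/J$ windows. Add empty windows to make their number deterministic.

A coordinate $a$ belongs to at most one mask per round. Hence round $t$ adds at most $\max_j|S_j^t|$ to $\sum_j|C_{j,a}|$. It follows that $\theta\le\rho$ in every window. There are only finitely many pairs $(i,i')$, independently of $d$ and $n$, so (8) also holds at the random endpoints of the windows.

*Progress in one window.* Set
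$$B=\frac4{(1-\rho)^3},\qquad \nu=\frac1{1+B(q^{-2}-1)}.$$
Bernoulli's inequality gives $\nu\ge q^{2B}$.

Consider a window from $i$ to $i'$, and suppose $v_i\gtrsim V$ for a constant $V>0$. Choose $\Lambda=4/((1-\rho)^2(1-\nu)V)$. On the event $v_{i'}\le\nu V$, we have $v_i-v_{i'}\gtrsim(1-\nu)V$. The bracket in (8) is then $\gtrsim(1-\rho)/2$, so
$$(q^{-2}-1)v_{i'}\gtrsim\frac{1-\rho}\Lambda=\frac{(1-\nu)V}B=(q^{-2}-1)\nu V.$$
Thus $v_{i'}\gtrsim\nu V$, whether or not that event occurs.

*Error of the output.* By Lemma 1, $v_0\approx q^4/(1-q^2)$. Also, $x^*$ lies in the ball of radius $1/(1-q)$ with probability tending to one. Projecting $\hat x$ onto this ball then cannot increase its distance to $x^*$. Apply Lemma 3(a) to the projected output and induct over the windows:
$$\|\hat x-x^*\|^2\gtrsim v_{K_0}\gtrsim\frac{q^4}{1-q^2}\,q^{2B(1+4\tau/J)}.$$
The outer terms do not depend on $n$. With probability tending to one, $\|W\|\le2+\chi$, which gives $A\succeq\mu I$. Since $\|\nabla f(0)\|=s$, we obtain
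$$\frac{\|\nabla f(\hat x)\|^2}{\|\nabla f(0)\|^2}\ge\frac12\chi^2q^{4+2B}\,q^{8B\tau/J}$$
with probability tending to one. The right side is at least $4\epsilon$ whenever
$$\epsilon\le\epsilon_0:=\left(\frac{\chi^2q^{4+2B}}8\right)^2,\qquad \tau\le\frac{J\log(1/\epsilon)}{16B\log(1/q)}.\tag{10}$$

*Parameters.* We use $A_j=2(s+\mu)I-s\sqrt JW_j$ in one of two ways:

- $J=1$ and $s=L/8$, with $W_1$ at every cell;
- $J=N$ and $s=\delta/(8\sqrt N)$, when $\delta>0$.

Both choices give (5). With probability tending to one, $W$ and all $W_j$ have norm at most $3$. Then $\|A_j\|\le2\mu+5s\sqrt J\le L$. Moreover, $\|A_j-A\|$ is zero in the first case and at most $6s\sqrt N\le\delta$ in the second. Hence Assumptions 1–2 hold with probability tending to one.

Finally,
$$q^{-1}=1+\chi+\sqrt{\chi^2+2\chi}\le(1+\sqrt{2\chi})^2.$$
In the first case, $\chi=8/\kappa$ and $\log(1/q)\le8/\sqrt\kappa$. In the second, $\chi=8\eta$ and $\log(1/q)\le8\log(1+\sqrt\eta)$. One of the choices therefore has $J/\log(1/q)\ge\Gamma/16$. For that choice, (10) covers every $\tau\le\Gamma\log(1/\epsilon)/(256B)$.

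The sequence of methods was arbitrary, so the failure probability tends to one uniformly over methods. Averaging over the random matrices yields a fixed admissible instance with failure probability at least $0.9$. ∎

#### 2) Proof of Corollary 1

Order the costs as $c_1\ge\dots\ge c_N$, and choose $J$ to maximize $Jc_J$. Then $\sum_jc_j\le Jc_J(1+\log N)$.

Let $s=\mu\sqrt J/(8N)$. Set $A_j=2(s+\mu)I-\frac\mu8W_j$ for $j\le J$, and $A_j=2(s+\mu)I$ otherwise. This gives (5). With probability tending to one, $\mu I\preceq A_j\preceq3\mu I$ and $\|A_j-A\|\le\mu$ for all $j$.

Queries to cells $j>J$ reveal nothing and can be discarded. The remaining cells have latency (1) at most $1/c_J$ times the weighted latency. Since $\chi\le8N$, we have $\log(1/q)=O(\log N)$. By (10), the weighted latency must be $\Omega(Jc_J\log(1/\epsilon)/\log N)$. ∎

#### 3) Proof of Theorem 2

Start at $0$. It suffices to reduce the expected optimality gap by the factor $\epsilon/\kappa$ using $O(\Gamma\log(1/\epsilon))$ sweeps. Each call to Lemma 6 uses fresh randomness.

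*Case $\delta=0$.* Take $\lambda=0$ and $\omega=\epsilon/\kappa$, and return $-X\nabla f(0)$. This uses $O(\sqrt\kappa\log(1/\epsilon))$ sweeps.

*Case $\delta>0$ and $\eta\ge4$.* Take $\lambda=0$ and $\omega=1/\eta$, and repeat $x\leftarrow x-X\nabla f(x)$. By (9), each repetition multiplies the expected gap by at most $1/\eta$. Its cost in sweeps is
$$N+O\big((\sqrt\kappa+N/\eta)\log\eta\big)=O(N+\sqrt\kappa\log\eta).$$
It suffices to repeat $O(\log(1/\epsilon)/\log\eta)$ times. The claim follows because $\log\eta\ge\log(1+\sqrt\eta)$.

*Case $\eta<4$.* Take $\lambda=4\mu/\eta>\mu$ and $\omega=1/4$. Computing $X\nabla f(y)$ costs $O(N+\sqrt{\kappa\eta})$ sweeps.

The matrix $\bar X=\mathbb EX$ is symmetric and commutes with $D$. Applying (9) and Jensen's inequality to common eigenvectors gives
$$\tfrac12D^{-1}\preceq\bar X\preceq\tfrac32D^{-1}.$$
For the analysis, use the norm $\|v\|_*^2=v^\top\bar X^{-1}v$. In this geometry, the gradient of $f$ is $\bar X\nabla f$. The Hessian $\bar XA$ has spectrum in $[\mu',L']=[\eta/16,\,3/2]$.

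With $r=\nabla f(y)$, the estimate $g=Xr$ is unbiased. By (9),
$$\mathbb E\|g\|_*^2\le2\,\mathbb E\|Xr\|_D^2\le\tfrac92\,r^\top D^{-1}r\le9\|\bar Xr\|_*^2.$$
Run (4) from $x=z=0$ with $\gamma=1/(9L')$ and $\alpha=\frac19\sqrt{\mu'/L'}$. This does not require knowing $\bar X$. Lemma 5 gives $\mathbb E\Phi^+\le(1-\alpha)\Phi$, and initially $\Phi\le2(f(0)-f(x^*))$.

Hence $O(\eta^{-1/2}\log(1/\epsilon))$ steps suffice, for a total of $O((N/\sqrt\eta+\sqrt\kappa)\log(1/\epsilon))$ sweeps. The claim follows because $\log(1+\sqrt\eta)\le\sqrt\eta$. ∎

### B. Proof of Lemmas

#### 1) Proof of Lemma 1

We use induction on $i$. Condition on the seed and all $g_{j,l}$ with $l<i$. The induction hypothesis is that these determine $u_1,\dots,u_i$, and that the compressions of the $W_j$ to the range of $I-\Pi_{i-1}$ are independent GOE matrices with the original entry variances.

By rotation invariance, $(I-\Pi_i)W_ju_i$, $u_i^\top W_ju_i$ and the next compression are conditionally independent. The first two have laws $\mathcal N(0,(I-\Pi_i)/d)$ and $\mathcal N(0,2/d)$. Hence $g_{j,i}$ has conditional law $\mathcal N(0,I/d)$, independently over $j$.

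For $l<i$, symmetry gives $\langle W_ju_i,u_l\rangle=\langle u_i,W_ju_l\rangle=\langle u_i,g_{j,l}\rangle$. This proves (7). In turn, (7) determines the reply to $z_i$ and hence $u_{i+1}$, which completes the induction.

For $m\le l$, we have $\langle g_{j,l},u_m\rangle\sim\mathcal N(0,1/d)$. Together with (7) and the law of large numbers, this yields
$$WU=G+UG^\top U+o_P(1),\qquad G^\top G=I+o_P(1),\qquad G^\top b=o_P(1).$$
Since $w_k=UU^\top w_k$ for $k\le n$, it follows that for $0\le k,l\le n$,
$$\langle w_{k+1},w_{l+1}\rangle=\langle w_k,w_l\rangle+o_P(1),\qquad \langle w_0,w_{l+1}\rangle=o_P(1),$$
$$Ww_k=w_{k+1}+w_{k-1}+o_P(1),$$
where $w_{-1}=0$. Thus $w_0,\dots,w_{n+1}$ are asymptotically orthonormal, which gives the formula for $\|\xi\|^2$. Telescoping gives
$$\big((q+q^{-1})I-W\big)U\xi=b+q^{n+2}w_n-q^{n+1}w_{n+1}+o_P(1).$$
The matrix on the left has an inverse of norm at most $1/\chi$ with probability tending to one. Hence $U\xi\approx x^*$. Finally, $\tilde x=U\xi+q^{n+2}w_{n+1}$. ∎

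#### 2) Proof of Lemma 2

View $\mathbf G=(G_1,\dots,G_J)$ as a vector with i.i.d. $\mathcal N(0,1/d)$ entries. At step $i$, reveal two kinds of linear measurements:

- *row measurements* $(G_{j_i}U^\top z_i)_a$ for $a\in S_i$;
- *global measurements* $\langle g_{j,l},u_m\rangle$ for all $j$ and all $l,m\le i$.

Let $\mathcal F_i$ be generated by the seed and the measurements through step $i$. By (7), these determine the $i$-th reply. The vector $U^\top z_i$ depends only on $z_1,\dots,z_i$. By induction, the linear functionals measured at step $i$ are $\mathcal F_{i-1}$-measurable.

Let $\mathsf P_i$ project onto the span of all functionals measured through step $i$. Let $\mathsf R_i$ project onto the span of the row functionals alone. Then $\mathsf R_i$ acts on row $a$ of $G_j$ as $\pi^i_{j,a}$.

Orthogonal components of an isotropic Gaussian vector are independent. Applying this at each step shows that, given $\mathcal F_i$, the vector $\mathsf P_i\mathbf G$ is known and
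$$(I-\mathsf P_i)\mathbf G\sim\mathcal N\big(0,(I-\mathsf P_i)/d\big).$$

The difference $\mathsf D_i=\mathsf P_i-\mathsf R_i$ is an $\mathcal F_{i-1}$-measurable orthogonal projection of rank at most $JK^2$. Since $\mathsf D_i\mathsf R_{i-1}=0$,
$$\mathsf D_i\mathbf G=\mathsf D_i\mathsf D_{i-1}\mathbf G+\mathsf D_i(I-\mathsf P_{i-1})\mathbf G.$$
Given $\mathcal F_{i-1}$, the first term is known and the second is centered. Therefore
$$\mathbb E\|\mathsf D_i\mathbf G\|^2\le\mathbb E\|\mathsf D_{i-1}\mathbf G\|^2+JK^2/d.$$
As $\mathsf D_0=0$, we get $\mathsf D_i\mathbf G=o_P(1)$.

With an independent copy $\mathbf G'$, write
$$\mathbf G=\mathsf R_i\mathbf G+\big[(I-\mathsf P_i)\mathbf G+\mathsf D_i\mathbf G'\big]+\mathsf D_i(\mathbf G-\mathbf G').$$
The first term is $\mathcal F_i$-measurable and has norm at most $\|\mathbf G\|=O_P(1)$. The bracket has conditional law $\mathcal N(0,(I-\mathsf R_i)/d)$, so its rows are independent. The last term is $o_P(1)$. Summing the $J$ components and dividing by $\sqrt J$ proves the lemma. ∎

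#### 3) Proof of Lemma 3

Lemma 2 gives $\tilde x=\bar x^i+q\Delta_i\xi+o_P(1)$. The vector $\xi$ depends on $\Delta_i$, so we establish both claims uniformly in $\xi$.

(a) Given $\mathcal F_i$, each entry of $\Delta_i^\top\Delta_i$ has variance at most $2/d$. For any $\mathcal F_i$-measurable vector $p$, each entry of $\Delta_i^\top p$ is centered with variance at most $\|p\|^2/d$. Hence
$$\Delta_i^\top\Delta_i=\operatorname{av}_a\Sigma_a^i+o_P(1),\qquad \Delta_i^\top[b,\,M_i,\,Y]=o_P(1).$$
Expanding $\|\bar x^i-y+q\Delta_i\xi\|^2$ proves (a).

(b) The map $p\mapsto\operatorname{av}_a\cos(\lambda\sqrt d\,p_a)$ is $|\lambda|$-Lipschitz. We may therefore replace $\tilde x$ by $\bar x^i+q\Delta_i\xi$.

First replace $\xi$ on both sides by a deterministic vector. Given $\mathcal F_i$, the left side is then an average of independent variables in $[-1,1]$, and its mean is the average on the right. Hoeffding's inequality bounds the probability of a deviation above $t$ for some $y\in\mathcal Y$ by $2|\mathcal Y|e^{-dt^2/2}\to0$.

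On a ball $\|\xi\|\le R$, the difference of the two averages is Lipschitz in $\xi$, uniformly in $y$. Its Lipschitz constant is at most
$$|\lambda|(2\|M_i\|+\|\Delta_i\|)+\lambda^2R=O_P(1).$$
A finite net in $\mathbb R^K$ makes the convergence uniform on this ball. Since $\|\xi\|=O_P(1)$, it also holds at the actual $\xi$. ∎

#### 4) Proof of Lemma 4

Put $h=v_i-v_{i'}\ge0$ and $e_a=v_{i'}(a)-v_{i'}\ge0$.

*Discretizing the earlier queries.* For each vector in $\operatorname{span}(u_1,\dots,u_i)$, round every coordinate to the nearest point of $d^{-1}\mathbb Z\cap[-d,d]$, breaking ties upward. Let $\mathcal Y$ be the resulting set.

The rounded vector is constant on each face of an arrangement of at most $2d^3$ hyperplanes in $\mathbb R^i$. Hence $|\mathcal Y|=d^{O(1)}$. The set $\mathcal Y$ is $\mathcal F_i$-measurable.

*Anti-concentration.* For $y\in\mathcal Y$, write $r_a(y)=\sqrt d(\bar x^{i'}-y)_a$. Apply Lemma 3(b) at times $i$ and $i'$. The left sides coincide, and the average on the right at time $i$ is at most $e^{-\lambda^2v_i/2}$. Multiplying by $e^{\lambda^2v_{i'}/2}=O_P(1)$ gives
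$$\max_{y\in\mathcal Y}\operatorname{av}_a\Big[\cos(\lambda r_a(y))e^{-\lambda^2e_a/2}\Big]\le e^{-\lambda^2h/2}+o_P(1).\tag{11}$$
The positive part of the error in (11) is at most $1$, so its expectation tends to zero for each $\lambda$. By Fubini's theorem and dominated convergence, we may average (11) over $\lambda\sim\mathcal N(0,\Lambda)$.

For $r\in\mathbb R$ and $w\ge0$,
$$\mathbb E_\lambda\big[\cos(\lambda r)e^{-\lambda^2w/2}\big]=\frac{\exp\big(-\frac{\Lambda r^2}{2(1+\Lambda w)}\big)}{\sqrt{1+\Lambda w}}\ge\max\Big\{0,\,1-\frac\Lambda2(r^2+w)\Big\}.$$
For any set $C$ of coordinates, use the first lower bound on $C$ and the second outside $C$. We obtain
$$\frac1d\sum_{a\notin C}\big(r_a(y)^2+e_a\big)\ge\frac2\Lambda\left(1-\frac{|C|}d-\frac1{\sqrt{1+\Lambda h}}\right)-o_P(1).\tag{12}$$
This holds simultaneously for all $y\in\mathcal Y$ and all $C$. In particular, it holds for adaptively chosen masks.

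*The best-informed coordinate.* Let $a^\star$ attain the minimum $v_{i'}$. Let $y_j$ be the orthogonal projection of $U\xi$ onto $\mathcal Z^{i'}_{j,a^\star}$. Both $\|y_j\|$ and $\|U\xi-y_j\|$ are at most $\|\xi\|$. Lemma 1 and Lemma 3(a), with $Y=[u_1,\dots,u_{i'}]$, give
$$\|U\xi-y_j\|^2\approx v_{i'}+\operatorname{av}_a\big[d(\bar x^{i'}-y_j)_a^2+e_a\big].\tag{13}$$

Every query after time $i$ that contributes to $\mathcal Z^{i'}_{j,a^\star}$ is supported on $C_{j,a^\star}$. Outside this set, $y_j$ therefore agrees with a vector in $\operatorname{span}(u_1,\dots,u_i)$. When $\|\xi\|\le d$, the rounding of that vector differs from $y_j$ by at most $1/d$ in each coordinate outside $C_{j,a^\star}$.

Drop the nonnegative terms with $a\in C_{j,a^\star}$ from (13). In the remaining terms, replace $y_j$ by this rounded vector. The change is $o_P(1)$, because $\|\bar x^{i'}-y_j\|=O_P(1)$. Then (12) yields
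$$\|U\xi-y_j\|^2\gtrsim v_{i'}+\frac2\Lambda\left(1-\frac{|C_{j,a^\star}|}d-\frac1{\sqrt{1+\Lambda h}}\right).$$
By (6), the average of the left side over $j$ is $q^{-2}v_{i'}$. This proves (8). ∎

#### 5) Proof of Lemma 5

Let $p=(1-\alpha)z+\alpha y$. Smoothness and expansion of the square give
$$\mathbb E\phi(x^+)\le\phi(y)-\gamma\|\nabla\phi(y)\|^2+\tfrac{L'\gamma^2}2\mathbb E\|g\|^2,$$
$$\tfrac{\mu'}2\mathbb E\|z^+-x^\circ\|^2=\tfrac{\mu'}2\|p-x^\circ\|^2-\alpha\langle\nabla\phi(y),p-x^\circ\rangle+\tfrac{\alpha^2}{2\mu'}\mathbb E\|g\|^2.$$
Convexity of the squared norm gives
$$\|p-x^\circ\|^2\le(1-\alpha)\|z-x^\circ\|^2+\alpha\|y-x^\circ\|^2.$$
By (4), $\alpha(p-x^\circ)=(1-\alpha)(y-x)+\alpha(y-x^\circ)$. Strong convexity of $\phi$ then gives
$$-\alpha\langle\nabla\phi(y),p-x^\circ\rangle\le(1-\alpha)\phi(x)+\alpha\phi(x^\circ)-\phi(y)-\tfrac{\alpha\mu'}2\|y-x^\circ\|^2.$$
Combining these four relations proves the lemma. ∎

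#### 6) Proof of Lemma 6

Let $\phi(x)=\frac12x^\top Dx-r^\top x$, so that $x^\circ=D^{-1}r$, $\mu'=\mu+\lambda$ and $L'=L+\lambda$. Run (4) from $x=z=0$ with
$$g=\tilde Ay+\lambda y-r,\qquad \alpha=\min\left\{\sqrt{\frac{\mu'}{L'}},\ \frac{\omega\mu'^2}{16\delta^2}\right\},\qquad \gamma=\frac{\alpha^2}{\mu'}.$$
The second entry of the minimum is omitted if $\delta=0$. Each step uses an independent sweep. The coefficient of $\mathbb E\|g\|^2$ in Lemma 5 is at most $\gamma$, so (3) gives
$$\mathbb E\Phi^+\le(1-\alpha)\Phi+\gamma\delta^2\|y\|^2.$$

Since $y$ is a convex combination of $x$ and $z$, we have $\|y-x^\circ\|^2\le2\Phi/\mu'$. The initial potential satisfies $\mu'\|x^\circ\|^2\le\Phi_0\le\|x^\circ\|_D^2$. Hence $\|y\|^2\le(4\Phi+2\Phi_0)/\mu'$, and
$$\mathbb E\Phi^+\le(1-\alpha/2)\Phi+\alpha\omega\Phi_0/8.$$
After $k=\lceil(2/\alpha)\log(4/\omega)\rceil$ steps, $\mathbb E\Phi_k\le\omega\Phi_0/2$. Since $\|x_k-x^\circ\|_D^2\le2\Phi_k$, this gives (9) and the stated number of sweeps.

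The iterates are linear in $r$, so $x_k=Xr$ for a random matrix $X$ that does not depend on $r$. Each $\tilde A$ is independent of the current iterate and has mean $A$. The expected iterates therefore follow (4) with $\tilde A$ replaced by $A$, which shows that $\mathbb EX$ is a polynomial in $A$. ∎
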